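\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CT}{\mathcal{T}}

\begin{document}
\title{On the Collapse of Deep Random Normalized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das, Gollapudi, Kumar, and Panigrahy showed that a random sign network decorrelates its inputs exponentially fast in the depth, and conjectured the same for the normalized ReLU. We disprove this conjecture and determine what happens instead. At width $n$, two inputs stay nearly orthogonal up to a depth of order $n^{1/3}$ and then abruptly become parallel. At depth $\tau n^{1/3}$ their expected cosine tends to $F(\tau)^2$, where $F$ is the distribution function of the blow-up time of an explicit diffusion. The best accuracy of a statistical query learner with tolerance $n^{-1/100}$ tends to $(1+F(\tau))/2$, which increases with the depth.
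\end{abstract}

\section{Introduction}

Random teacher networks are a natural place to test the belief that depth makes a function hard to learn. For the $\sgn$ activation this belief is a theorem. Das, Gollapudi, Kumar, and Panigrahy~\cite{DGKP} showed that $h$ Gaussian layers of width $n$ reduce the expected cosine between two non-collinear inputs to $e^{-\Omega(h)}$, up to terms exponentially small in a power of $n$. They deduced a lower bound in the statistical query (SQ) model.

They conjectured the same decay for $\relu$, shifted and scaled to have mean $0$ and variance $1$ on a standard Gaussian, and noted that SQ hardness would follow. The conjecture is true at infinite width~\cite{AAK}. In this work we show that it fails at width $n$ by the largest possible margin. Section~\ref{sec:collapse} makes the following statement precise.
\begin{quote}
A random normalized $\relu$ network keeps two inputs nearly orthogonal up to depth $\Theta(n^{1/3})$, and then makes them nearly parallel.
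\end{quote}
We obtain the whole transition. At depth $\tau n^{1/3}$ the expected cosine tends to $F(\tau)^2$, where $F(\tau)$ is the probability that the diffusion
\begin{equation}\label{eq:sde}
dX=\alpha X^2\,d\tau+\sqrt v\,dB,\qquad X(0)=0,\qquad
\alpha=\frac1{4(\pi-1)},\qquad v=\frac{5\pi^2-8\pi-4}{(\pi-1)^2},
\end{equation}
has blown up by time $\tau$. In the limit, the network is constant on an $F(\tau)$ fraction of its inputs and looks like fair coin flips on the rest.

The proof follows the \emph{length} of the hidden vector, which the one-layer calculation in~\cite{DGKP} holds fixed. Normalization makes unit length a fixed point, but nothing pulls the length back when it is too large. Fluctuations of size $n^{-1/2}$ therefore accumulate until the length escapes to infinity. From then on the centering is negligible, and the layers act as plain $\relu$ layers, which contract angles. Distinct inputs escape at asymptotically independent times.

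This reverses the expected dependence of learnability on depth. We show the following in Section~\ref{sec:learn}.
\begin{quote}
Beyond logarithmic depth, the best accuracy of an SQ learner with tolerance $n^{-1/100}$ rises from $1/2$ to $1$ along the curve $(1+F(\tau))/2$.
\end{quote}
One query attains this accuracy, and exponentially many queries do no better. Moreover, the exponential decay stops long before the collapse. At every depth from $2$ to $n^{1/3}$, the output has correlation $\Omega(n^{-1/2})$ with a linear function of the input. So the conjecture cannot be repaired by subtracting a constant, and the SQ bound it was meant to imply is also false.

Section~\ref{sec:other} considers two other ways to normalize. If each neuron is standardized by its actual mean and variance over the inputs, the conjecture still fails, although there we prove only an inverse polynomial lower bound. If instead every hidden vector is rescaled to a fixed length, then beating the best constant predictor is exponentially hard.

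\paragraph{Related work.}

The closest work is that of Agarwal, Awasthi, and Kale~\cite{AAK}. They prove exponential decay at infinite width for every normalized non-linear activation. They also give an $e^{\Omega(h)}$ SQ lower bound for wide networks whose hidden vectors are rescaled to a fixed length. Our results show that this rescaling cannot be dropped. Dunbar and Aaronson~\cite{DA} show that wide networks with centered activations, including the shifted $\relu$, have nearly independent outputs. For the normalized $\relu$ we find that the width must grow faster than $h^3$, and that this suffices. The activation itself was proposed for training in~\cite{NormProp}. Learning algorithms for random networks of constant depth appear in~\cite{DSV}.

The recursions for lengths and angles at infinite width are standard~\cite{CS,Poole}, and half-stable fixed points of the length recursion are discussed in~\cite{RY}. Angles in plain $\relu$ networks of finite width are studied in~\cite{JN}. Li, Nica, and Roy~\cite{LNR} obtain diffusion limits, some of which blow up, for nearly linear activations at depth proportional to the width. Labatie~\cite{Labatie} studies the heavy tails that develop under batch normalization. We do not know of earlier work that identifies the scale $n^{1/3}$ for these networks.

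We borrow three ideas. The rescaling of a noisy map near a tangency comes from the theory of intermittency~\cite{ETW,HHS}. Lemma~\ref{lem:mix} uses coupling by a change of measure, as in~\cite{ATW}. Lemma~\ref{lem:sq} bounds high moments of a query's correlation, as in~\cite{DKRS}.

\section{Background and notation}

For $x,y\in\R^n$ let $\ip xy=(x\cdot y)/n$, and let $c(x,y)$ be the cosine of the angle between them. Scalar functions act on vectors coordinatewise, and $\one$ is the all-ones vector. We assume throughout that $n$ is sufficiently large.

The \emph{normalized $\relu$} is
\[
\sigma(z)=\frac{\max(z,0)-m}{s},\qquad m=\frac1{\sqrt{2\pi}},\qquad s^2=\frac{\pi-1}{2\pi}.
\]
This is the map written $B(\relu(\cdot))$ in~\cite[Section~5]{DGKP}. For $Z\sim\CN(0,1)$, the first four moments of $\max(Z,0)$ are $m,\frac12,2m,\frac32$. Hence $\sigma(Z)$ has mean $0$, variance $1$, and positive third moment, and $\sigma(Z)^2$ has the variance $v$ given in~\eqref{eq:sde}. With $b=m/s=(\pi-1)^{-1/2}$, we have $\alpha=b^2/4$ and
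\begin{equation}\label{eq:hom}
\sigma(rz)=r\sigma(z)+b(r-1)\qquad(r>0).
\end{equation}

The network of depth $h$ computes
\[
x^{(0)}=x,\qquad x^{(t+1)}=\sigma(W^{(t)}x^{(t)}),\qquad f(x)=\sgn(w\cdot x^{(h)}).
\]
The $n\times n$ matrices $W^{(t)}$ have $\CN(0,1/n)$ entries, $w$ has $\CN(0,1)$ entries, and all entries are independent. We write $E_x$ for the average over $\{\pm1\}^n$, and $\bar f=E_x f(x)$. For two inputs let $c_t=c(x^{(t)},y^{(t)})$.

\begin{conjecture}[\cite{DGKP}]\label{conj}
Every non-collinear pair of inputs satisfies $|E[c_h]|\le e^{-\Omega(h)}$ at every depth~$h$.
\end{conjecture}

We call a set of inputs \emph{separated} if they have Euclidean length $\sqrt n$ and pairwise distances at least $2$. Distinct points of $\{\pm1\}^n$ are separated.

For standard Gaussians $Z,Z'$ with correlation $c=\cos\theta$, the formula of~\cite{CS} gives
\[
\kappa(c):=E[\sigma(Z)\sigma(Z')]=\frac{\sin\theta+(\pi-\theta)\cos\theta-1}{\pi-1}.
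\]

\begin{lemma}\label{lem:kappa}
(i) $|\kappa(c)|\le\frac78|c|$ for $|c|\le\frac12$, and $|\kappa(c)|\le0.47$ for $c\le\frac12$.
(ii) $1-\kappa(c)\ge\frac98(1-c)$ for $c\ge\frac12$.
(iii) $(\kappa(c)+b^2)/(1+b^2)\ge c+\Omega((1-c)^{3/2})$ for all $c$.
\end{lemma}
\begin{proof}
Since $\kappa'(c)=(\pi-\theta)/(\pi-1)$, the function is increasing and convex. Parts (i) and (ii) follow from $\kappa(-1)>-0.47$, $\kappa(0)=0$, $\kappa(\frac12)<\frac7{16}$, and $\kappa(1)=1$. In (iii), the left side exceeds $c$ by $\frac1\pi\int_0^\theta\phi\sin\phi\,d\phi=\Omega(\theta^3)$, and $\theta^2\ge2(1-c)$.
\end{proof}

We use Bernstein's inequality in the following form~\cite{Ver}. An average of $n$ independent variables of subexponential norm $O(1)$ deviates from its mean by more than $\lambda\le1$ with probability at most $2e^{-\Omega(n\lambda^2)}$. We also fix three scales:
\[
\delta=n^{-9/20},\qquad \eta=n^{-1/5},\qquad H=\exp(n^{1/20}).
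\]
Note that $\delta=o(\eta^2)$ and $\delta=o(n^{-1/3})$.

\section{A collapse property}\label{sec:collapse}

In this section we fix a constant number $k$ of separated inputs. For one of them, $x$, define
\[
q_t=r_t^2=\ip{x^{(t)}}{x^{(t)}},\qquad u_t=q_t-1,\qquad
\beta_t=b\Big(1-\frac1{r_t}\Big),\qquad Z_t=\frac{W^{(t)}x^{(t)}}{r_t}.
\]
Almost surely $r_t>0$, and $Z_0,Z_1,\ldots$ are independent standard Gaussian vectors. Primes denote the same quantities for a second input $y$. The noise in layer $t$ is described by
\[
A_t=\ip{\sigma(Z_t)}{\sigma(Z_t)}-1,\qquad S_t=\ip{\sigma(Z_t)}{\one},\qquad
N_t=\ip{\sigma(Z_t)}{\sigma(Z'_t)}-\kappa(c_t).
\]
Each has mean zero given the earlier layers. By~\eqref{eq:hom}, $x^{(t+1)}=r_t(\sigma(Z_t)+\beta_t\one)$, and so
\begin{equation}\label{eq:q}
q_{t+1}=q_t(1+\beta_t^2+A_t+2\beta_tS_t)=q_t+b^2(r_t-1)^2+q_t(A_t+2\beta_tS_t).
\end{equation}
The drift $b^2(r_t-1)^2$ is never negative. When $|u_t|\le\frac12$ and $|A_t|,|S_t|\le\delta$, the recursion reads
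\begin{equation}\label{eq:local}
u_{t+1}=u_t+\alpha u_t^2+A_t+O(\delta|u_t|+|u_t|^3).
\end{equation}
We define the \emph{escape time} of $x$ to be $T=\min\{t:u_t\ge\eta\}$. We first show that the escape times determine the angles, and then find their joint law.

\subsection{Lengths and angles}

Let $d_t=\ip{x^{(t)}-y^{(t)}}{x^{(t)}-y^{(t)}}$. Let $\CG$ be the event that, for all $t\le H$ and all our inputs and pairs, $|A_t|,|S_t|,|N_t|\le\delta$, and $d_{t+1}\ge1.1\,d_t$ whenever $c_t\ge\frac12$.

\begin{lemma}\label{lem:good}
$\Pr[\CG]\ge1-1/H$.
\end{lemma}
\begin{proof}
Condition on the first $t$ layers. Each bound on the noise fails with probability $e^{-\Omega(n^{1/10})}$ by Bernstein's inequality. Next, $d_t=(r_t-r_t')^2+2r_tr_t'(1-c_t)$, whereas~\eqref{eq:hom} gives
\[
E[d_{t+1}]=(1+b^2)(r_t-r'_t)^2+2r_tr'_t(1-\kappa(c_t)).
\]
For $c_t\ge\frac12$ this is at least $\frac98d_t$. Since $\sigma$ is Lipschitz, $d_{t+1}$ is an average of independent terms of subexponential norm $O(d_t)$. So it is below $1.1\,d_t$ with probability $e^{-\Omega(n)}$. Now sum over $t\le H$.
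\end{proof}

\begin{lemma}\label{lem:length}
On $\CG$, and for times $t\le H$: (i) $u_t\ge-\eta$; (ii) $T\ge n^{1/5}$; (iii) $q_t\ge n$ from time $T+O(n^{1/5})$ onwards.
\end{lemma}
\begin{proof}
Suppose $u_t\ge-\eta$, so that $|\beta_t|\le1$. If $|u_t|\le\eta$, then $|u_{t+1}-u_t|\le\eta^2$ by~\eqref{eq:local}. If $|u_t|\ge\eta/2$, then $\beta_t^2=\Omega(\eta^2)$ dominates the noise in~\eqref{eq:q}, and $q_{t+1}\ge q_t(1+\beta_t^2/2)$. These two facts give (i) by induction, and the first gives (ii).

For (iii), we have $u_{t+1}\ge u_t+\Omega(u_t^2)$ while $\eta\le u_t\le1$. Thus $u_t$ doubles in $O(1/u_t)$ layers, and reaches $1$ within $O(1/\eta)$ layers of $T$. After that, $q_t$ grows geometrically.
\end{proof}

\begin{lemma}\label{lem:angle}
There is an absolute constant $C_0$ such that, with $t_0=\lceil C_0\log n\rceil$, the following hold on $\CG$ for $t_0\le t\le H$.
\begin{enumerate}
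\item[(i)] $|u_{t_0}|$, $|u'_{t_0}|$, and $|c_{t_0}|$ are $O(\delta\log n)$.
\item[(ii)] If $t\le\max(T,T')$, then $|c_t|=O(\eta)$.
\item[(iii)] If $t\ge\max(T,T')+C_0n^{1/5}$, then $c_t\ge1-n^{-1/10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|\beta_t|,|\beta_t'|\le1$, at all times up to $H$ we have
\begin{equation}\label{eq:c}
c_{t+1}=\frac{\kappa(c_t)+\beta_t\beta'_t}{\sqrt{(1+\beta_t^2)(1+\beta_t'^2)}}+O(\delta).
\end{equation}

(i) For $t\le t_0$, induction on~\eqref{eq:local} gives $|u_t|,|u_t'|=O(\delta\log n)$. Hence $|\beta_t\beta'_t|\le\delta$ and $d_t\le5$. Since $d_0\ge4/n$, the expansion in $\CG$ forces $c_t<\frac12$ at some $t=O(\log n)$. Then $|c_{t+1}|\le\frac12$ by Lemma~\ref{lem:kappa}(i). From there on $|c_{t+1}|\le\frac78|c_t|+O(\delta)$, so $|c_{t_0}|=O(\delta)$ if $C_0$ is large.

(ii) While one of the inputs has not escaped, $|\beta_t\beta_t'|\le\eta$. By induction, $|c_{t+1}|\le\frac78|c_t|+2\eta$.

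(iii) Once $q_t,q'_t\ge n$, both $\beta_t$ and $\beta'_t$ equal $b-O(n^{-1/2})$. Then~\eqref{eq:c} and Lemma~\ref{lem:kappa}(iii) give
\[
c_{t+1}\ge c_t+\Omega((1-c_t)^{3/2})-O(\delta).
\]
The cosine gains $\Omega(n^{-3/20})$ in each layer where $1-c_t\ge\frac12n^{-1/10}$, and loses at most $O(\delta)$ in any other layer. Together with Lemma~\ref{lem:length}(iii), this proves the claim.
\end{proof}

\subsection{The escape time}

Let $X$ solve~\eqref{eq:sde}, where $B$ is a standard Brownian motion. Since $X\ge\sqrt vB$, it can blow up only to $+\infty$. Let $\CT$ be the time at which it does so, and let $F(\tau)=\Pr[\CT\le\tau]$.

\begin{lemma}\label{lem:F}
$E[\CT]$ is finite, $F$ is continuous, and $0<F(\tau)<1$ for $0<\tau<\infty$.
\end{lemma}
\begin{proof}
Consider
\[
\phi(x)=\frac2v\int_x^\infty\!\int_{-\infty}^z e^{2\alpha(y^3-z^3)/(3v)}\,dy\,dz.
\]
The inner integral is $O(1/(1+z^2))$, so $\phi$ is bounded and vanishes at $+\infty$. Also $\frac v2\phi''+\alpha x^2\phi'=-1$. It\^o's formula gives $E[\CT]=\phi(0)$, which is about $10.7$.

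By Girsanov's theorem, on bounded time intervals the law of $X$ stopped on leaving $(-R,1)$ is absolutely continuous with respect to that of $\sqrt vB$ stopped in the same way. Letting $R\to\infty$ shows that the time at which $X$ hits $1$ has no atoms. By the strong Markov property, $\CT$ is the sum of this time and an independent variable, so it has no atoms either.

If $\sqrt vB\ge R$ throughout $[\tau/2,\tau]$ with $R>2/(\alpha\tau)$, then $X$ blows up before $\tau$. If $|\sqrt vB|\le\lambda$ throughout $[0,\tau]$ with $4\alpha\tau\lambda<1$, then $|X|\le2\lambda$ there. Both events have positive probability.
\end{proof}

The diffusion describes $u_t$ on the scale $n^{-1/3}$. The next lemma bridges the gap between that scale and $\eta$. Let $T_R$ be the first time at which $u_t\ge Rn^{-1/3}$.

\begin{lemma}\label{lem:bridge}
For fixed $R\ge1$, given $T_R<\infty$, we have $T-T_R=O(n^{1/3}/R)$ except with probability $O(R^{-3})$.
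\end{lemma}
\begin{proof}
Start at a stopping time with $u_t\ge\lambda$, where $\lambda\le\eta$. Run until $u_t\ge2\lambda$, but for at most $L=\lceil72/(b^2\lambda)\rceil$ layers. During this run, the last terms of~\eqref{eq:q} are martingale differences of conditional variance $O(1/n)$. By the maximal inequality, their partial sums stay within $\lambda/2$ except with probability $O(L/(n\lambda^2))=O(1/(n\lambda^3))$.

In that case $u_t\ge\lambda/2$ throughout, because the drift is nonnegative. The drift is then at least $b^2\lambda^2/36$ per layer, so the run reaches $2\lambda$. Now sum the durations and the failure probabilities over $\lambda=2^iRn^{-1/3}\le\eta$, $i\ge0$.
\end{proof}

\begin{lemma}\label{lem:escape}
The $k$ escape times, divided by $n^{1/3}$, converge jointly in law to independent copies of~$\CT$.
\end{lemma}
\begin{proof}
For each input let $\tilde A_t=A_t$ when $t<T$, and let $\tilde A_t$ be a fresh independent copy of $A_0$ when $t\ge T$. Put
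\[
B_n(\tau)=n^{1/3}\sum_{t<\lfloor\tau n^{1/3}\rfloor}\tilde A_t,\qquad
X_n(\tau)=n^{1/3}u_{\lfloor\tau n^{1/3}\rfloor}.
\]
The $k$ processes $B_n$ are martingales. Each increment has conditional variance $vn^{-1/3}$ and fourth moment $O(n^{-2/3})$. So the predictable variations tend to $v\tau$, and the largest jump on a bounded interval tends to $0$ in $L^2$.

The Hermite expansion gives $|\mathrm{Cov}(\sigma(Z)^2,\sigma(Z')^2)|\le v|c|$ for Gaussians of correlation $c$. By Lemma~\ref{lem:angle}(ii), on $\CG$ the predictable covariation of two of the martingales is therefore at most
\[
vn^{-1/3}\sum_{t<\min(T,T',\tau n^{1/3})}|c_t|=O(n^{-1/3}\log n+\tau\eta)=o(1)
\]
in absolute value. These are the hypotheses of the martingale central limit theorem~\cite[Theorem~7.1.4]{EK}. Hence the $B_n$ converge jointly to independent copies of $\sqrt vB$.

By Skorokhod's representation, we may assume that this convergence is almost sure and locally uniform. By Lemma~\ref{lem:good} and the Borel--Cantelli lemma, $\CG$ holds for all large $n$. Consider one input, and let $X$ and $\CT$ be driven by its limit $B$. Summing~\eqref{eq:local} gives
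\[
X_n(\tau)=\alpha\int_0^\tau X_n^2+B_n(\tau)+o(1).
\]
This holds uniformly for bounded $\tau$, up to and including the first time that $|X_n|$ exceeds any fixed bound. Indeed, the error terms in~\eqref{eq:local} contribute $O(n^{1/3}\delta+n^{-1/3})$ in total.

Gronwall's inequality now shows that $X_n\to X$ uniformly on compact subsets of $[0,\CT)$. Consequently $\liminf T/n^{1/3}\ge\CT$, and $\limsup T_R/n^{1/3}\le\CT$ for every $R$. Letting $R\to\infty$ in Lemma~\ref{lem:bridge} gives $T/n^{1/3}\to\CT$ in probability.
\end{proof}

We can now state the main result. We put $F(\infty)=1$.

\begin{theorem}\label{thm:collapse}
Suppose $t_0\le h\le H$ and $h/n^{1/3}\to\tau\in[0,\infty]$. The following hold, uniformly over separated inputs.
\begin{enumerate}
\item[(i)] The cosine $c_h$ converges in law to a $\{0,1\}$-valued variable, and $E[c_h]\to F(\tau)^2$.
\item[(ii)] For fixed $k$, the outputs $f(x_1),\ldots,f(x_k)$ converge in law to signs that, given one common fair sign $\xi$, are independent with mean $\xi F(\tau)$.
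\item[(iii)] $|\bar f|\to F(\tau)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:F} and~\ref{lem:escape}, with probability $1-o(1)$ no escape time lies in $[h-C_0n^{1/5},h]$. The events that the inputs escape before $h$ are asymptotically independent, each with probability $F(\tau)$. By Lemma~\ref{lem:angle}, a cosine is $1-o(1)$ if both inputs have escaped, and $o(1)$ otherwise. This proves (i).

Given the hidden layers, the Gaussians $w\cdot x_i^{(h)}$ have these cosines as their correlations. In the limit, the escaped inputs share one fair sign and the others receive independent fair signs. This is (ii). The convergence is uniform because it holds along every sequence of inputs.

Averaging (ii) over random inputs with $k=2$ and $k=4$ gives $E[\bar f^2]\to F(\tau)^2$ and $E[\bar f^4]\to F(\tau)^4$. This proves (iii).
\end{proof}

In particular $E[c_h]\to1$ at depth $h=\lceil n^{2/5}\rceil$. So Conjecture~\ref{conj} is false, even with the exponentially small additive terms that appear in the theorem for $\sgn$. Part (ii) also settles the analogue of $k$-way independence~\cite[Section~6]{DGKP} for fixed $k\ge2$. In this range of depths, the outputs are asymptotically independent if and only if $h=o(n^{1/3})$.

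\section{Learnability}\label{sec:learn}

We now consider learning $f$ under the uniform distribution on $\{\pm1\}^n$. The better of the two constant hypotheses has accuracy $(1+|\bar f|)/2$. We show that it is hard to do noticeably better with queries of moderate precision. We then show that correlations of inverse polynomial size nevertheless survive.

\subsection{Correlations between outputs}

Write $f(x)=g(W^{(0)}x)$, where $g:\R^n\to\{\pm1\}$ is independent of $W^{(0)}$. Let $\bar g$ be the mean of $g$ under the standard Gaussian measure. Let $a_j$ be the expected squared norm of its Hermite component of degree $j$. For inputs of length $\sqrt n$ and cosine $\rho$,
\begin{equation}\label{eq:K}
K_h(\rho):=E[f(x)f(y)]=E\Big[\frac2\pi\arcsin c_h\Big]=\sum_{j\ge0}a_j\rho^j,\qquad a_j\ge0,\quad\sum_j a_j=1.
\end{equation}
The next lemma says that the network nearly forgets $\rho$.

\begin{lemma}\label{lem:mix}
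For all $h\ge t_0$ and $\rho\le1-2/n$, we have $|K_h(\rho)-K_h(0)|\le n^{-1/21}$.
\end{lemma}
\begin{proof}
Pairs with cosines $\rho$ and $0$ are both separated. For $h\le n^{1/5}$, both kernels are $O(\eta)$ by Lemmas~\ref{lem:length} and~\ref{lem:angle}. For larger $h$ we couple the two pairs.

The $2\times2$ Gram matrix of a pair, with respect to $\ip\cdot\cdot$, is a Markov chain. One step maps $\Gamma$ to
\[
\Psi(\Gamma,G)=\frac1n\sum_{j=1}^n\sigma(\Gamma^{1/2}G_j)\,\sigma(\Gamma^{1/2}G_j)^\top,
\]
where the $G_j\sim\CN(0,I_2)$ are independent. Write $q=r^2$ and $q'=r'^2$ for the diagonal entries and $p$ for the off-diagonal entry. The mean of this map is
\[
(q,q',p)\mapsto\Big(q+b^2(r-1)^2,\ \ q'+b^2(r'-1)^2,\ \ rr'\kappa\big(\tfrac p{rr'}\big)+b^2(r-1)(r'-1)\Big).
\]
It is smooth near $I_2$, where its Jacobian is $\mathrm{diag}(1,1,\kappa'(0))$, and $0<\kappa'(0)<1$.

Let $|\cdot|$ denote the largest absolute entry, and fix $\Gamma,\Gamma^*$ within $O(\eta)$ of $I_2$. The summands of $\Psi(\Gamma,G)-\Psi(\Gamma^*,G)$ are $O(|\Gamma-\Gamma^*|(1+\|G_j\|^2))$. By Bernstein's inequality, except with probability $1/H$,
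\begin{equation}\label{eq:lip}
|\Psi(\Gamma,G)-\Psi(\Gamma^*,G)|\le(1+O(\eta))\,|\Gamma-\Gamma^*|.
\end{equation}

Run both chains to time $t_0$, and call their states $\Gamma_0$ and $\Gamma_0'$. Let $L=\lfloor n^{1/5}/2\rfloor$. By Lemmas~\ref{lem:good}--\ref{lem:angle}, except with probability $O(1/H)$, we have $|\Gamma_0-\Gamma'_0|=O(\delta\log n)$, and the first chain stays within $O(\eta)$ of $I_2$ for $L$ more steps. For $0\le i<L$, use the same fresh $G$ for both chains, and steer the second towards the first:
\[
\Gamma_{i+1}=\Psi(\Gamma_i,G),\qquad \Gamma'_{i+1}=\Psi(\Gamma_i^*,G),\qquad
\Gamma_i^*=\Gamma_i'+\frac{\Gamma_i-\Gamma_i'}{L-i}.
\]
As soon as one of the estimates above fails, we stop steering and take $\Gamma^*_i=\Gamma_i'$. This has probability $O(L/H)$. Until then, \eqref{eq:lip} gives
\[
|\Gamma_i-\Gamma_i'|\le(1+O(\eta))^i\,(1-i/L)\,|\Gamma_0-\Gamma'_0|.
\]
So $\Gamma_L=\Gamma_L'$ unless an estimate fails, and in all cases $|\Gamma_i^*-\Gamma_i'|=O(\delta\log n/L)$.

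Steering replaces $n$ samples of $\CN(0,\Gamma_i')$ by $n$ samples of $\CN(0,\Gamma_i^*)$. Given the past, this costs relative entropy $O(n\delta^2\log^2n/L^2)$. By convexity and the chain rule, the relative entropy of the steered chain with respect to the unsteered one is $O(n\delta^2\log^2n/L)=O(n^{-1/10}\log^2n)$. By Pinsker's inequality, the two true laws at time $t_0+L$ are within $O(n^{-1/20}\log n)$ in total variation. This distance cannot increase afterwards.
\end{proof}

One consequence is that regression on exponentially many fixed features does no better than a constant.

\begin{corollary}
Let $h\ge t_0$, and let $V$ be a fixed space of functions on $\{\pm1\}^n$ of dimension at most $e^{n/10}$. With probability $1-o(1)$, every $\phi\in V$ has $E_x(f-\phi)^2\ge1-\bar f^2-o(1)$.
\end{corollary}
\begin{proof}
Add the constants to $V$, and let $P$ be the orthogonal projection onto $V$. Let $R_j$ be the operator with kernel $\ip xy^j$; it is positive semidefinite and has trace $1$. By~\eqref{eq:K}, $E\|P(f-\bar g)\|^2=\sum_{j\ge1}a_j\,\mathrm{tr}(PR_j)$. Lemma~\ref{lem:mix} at $\rho=1-2/n$ gives $\sum_{1\le j\le n}a_j=O(n^{-1/21})$. For $j>n$, we have $\|R_j\|\le E_y|\ip xy|^n\le2^{-n}+2e^{-n/8}$. So $E\|P(f-\bar g)\|^2=o(1)$. Hence $\bar f-\bar g=o(1)$ and $\|Pf\|=|\bar f|+o(1)$ in probability.
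\end{proof}

\subsection{Hardness for statistical queries}

An SQ learner~\cite{Kearns} chooses functions $\psi:\{\pm1\}^n\times\{\pm1\}\to[-1,1]$ adaptively. For each, an adversarial oracle returns $E_x\psi(x,f(x))$ to within a tolerance $\gamma$. The \emph{accuracy} of the learner is the fraction of inputs on which its final hypothesis agrees with $f$. We need the following case of a Gaussian H\"older inequality.

\begin{theorem}[{\cite[Theorem~1]{CDP}}]\label{thm:cdp}
Let $Y_1,\ldots,Y_k$ be jointly Gaussian vectors, each standard, whose joint covariance is at most $2I$. Then $E\prod_i\phi_i(Y_i)\le\prod_i(E\phi_i(Y_i)^2)^{1/2}$ for all measurable $\phi_i\ge0$.
\end{theorem}

The next lemma applies to any random $g:\R^n\to\{\pm1\}$ that is independent of $W^{(0)}$.

\begin{lemma}\label{lem:sq}
There is an absolute $\epsilon_0>0$ with the following property. Let $\Delta_h=K_h(\frac12)-K_h(0)$ and $e^{-\epsilon_0n}\le\gamma\le\frac12$. Against a suitable oracle, a learner that makes at most $e^{\epsilon_0n}$ queries of tolerance $\gamma$ has accuracy at most $(1+|\bar f|)/2+\gamma$, except with probability $\Delta_h/\gamma^4+e^{-\Omega(n)}$.
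\end{lemma}
\begin{proof}
Let $\tilde g=g-\bar g$, and let $U(z)=E\,\tilde g((z+Z)/\sqrt2)$ for a standard Gaussian vector $Z$. Let $\nu$ be the Gaussian $L^2$ norm of $U$. Then $E[\nu^2]=\sum_{j\ge1}2^{-j}a_j=\Delta_h$. So $\nu\le\gamma^2$ except with probability $\Delta_h/\gamma^4$. Fix such a $g$.

There is an absolute $\epsilon_1>0$ such that, for $k\le\epsilon_1n$, the Gram matrix $\Gamma=(\ip{x_i}{x_j})$ of $k$ uniform inputs satisfies $\|\Gamma-I\|\le\frac12$ except with probability $e^{-\epsilon_1n}$~\cite[Theorem~4.6.1]{Ver}. In that case $0\preceq2\Gamma-I\preceq2I$. We can then write $W^{(0)}x_i=(Y_i+Y_i')/\sqrt2$ in law, where the $Y_i$ have joint covariance $(2\Gamma-I)\otimes I_n$ and the $Y_i'$ are fresh standard Gaussians. Theorem~\ref{thm:cdp} gives
\[
\Big|E\prod_i\tilde g(W^{(0)}x_i)\Big|=\Big|E\prod_iU(Y_i)\Big|\le\nu^k.
\]
For any fixed $\phi:\{\pm1\}^n\to[-1,1]$ and even $k\le\epsilon_1n$, it follows that
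\[
E\big[(E_x\,\phi(x)(f(x)-\bar g))^k\big]\le\gamma^{2k}+2^ke^{-\epsilon_1n}.
\]
Take $\epsilon_0=\epsilon_1/16$, and an even $k$ with $2\epsilon_0n\le k\log(1/\gamma)\le4\epsilon_0n$. By Markov's inequality, $|E_x\phi(f-\bar g)|\le\gamma$ except with probability $2e^{-2\epsilon_0n}$.

Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$. The oracle answers $E_x\psi_0+\bar g\,E_x\psi_1$ whenever that answer is valid. Fix the learner's coins and run it on these answers. The resulting queries and hypothesis do not depend on $W^{(0)}$. Apply the bound above to each $\psi_1$, to the hypothesis, and to the constant $1$. Except with probability $e^{-\Omega(n)}$, all the answers are valid, and the hypothesis has correlation at most $|\bar g|+\gamma\le|\bar f|+2\gamma$ with $f$.
\end{proof}

\begin{theorem}\label{thm:sq}
At every depth $h\ge t_0$, a learner that makes at most $e^{\epsilon_0n}$ queries of tolerance $n^{-1/100}$ has accuracy at most $(1+|\bar f|)/2+n^{-1/100}$, with probability $1-o(1)$. Under the hypotheses of Theorem~\ref{thm:collapse}, the best accuracy of such learners therefore tends to $(1+F(\tau))/2$, and one query attains it.
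\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sq}, noting that $\Delta_h/\gamma^4\le n^{1/25-1/21}=o(1)$ by Lemma~\ref{lem:mix}. Then use Theorem~\ref{thm:collapse}(iii). The matching learner estimates $\bar f$ and outputs the sign of its estimate.
\end{proof}

\subsection{A linear predictor}

For $\sgn$ networks, \cite[Section~4.3]{DGKP} gives a linear function whose correlation with the output is $e^{-O(h)}$. Here the length carries information from the first layer to the last without decay. Let
\[
\bar Z=\frac{Z_0\cdot\one}{\sqrt n},\qquad \chi_h=c(x^{(h)},\one).
\]

\begin{lemma}\label{lem:memory}
For $2\le h\le n^{1/3}$, we have $E[\bar Z\chi_h]=\Omega(n^{-1/2})$.
\end{lemma}
\begin{proof}
With $A,S,\beta$ taken at time $h-1$,
\begin{equation}\label{eq:chi}
\chi_h=\frac{S+\beta}{\sqrt{(S+\beta)^2+1+A-S^2}}.
\end{equation}
Thus $\chi_h$ is a function of $q_1$ and of $(A_t,S_t)_{1\le t<h}$, and the latter are independent of $Z_0$. Let $\Lambda(q)$ be its mean given $q_1=q$. We claim that
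\begin{equation}\label{eq:slope}
\Lambda(q')-\Lambda(q)\ge\Omega(q'-q)-O(1/H)\qquad\text{for }1-\delta\le q\le q'\le1+\delta.
\end{equation}

Drive all these starting points with the same noise. Except with probability $1/H$, all $|A_t|,|S_t|\le\delta$. Then every trajectory stays above $1-\eta$, as in Lemma~\ref{lem:length}, and
\[
\frac{\partial q_{t+1}}{\partial q_t}=1+b^2\Big(1-\frac1{r_t}\Big)+O(\delta)>0.
\]
Since~\eqref{eq:chi} increases with $\beta$, the cosine $\chi_h$ increases with $q_1$.

By the functional central limit theorem, with probability $\Omega(1)$ the partial sums of the $A_t$ also stay within $n^{-1/3}$ up to time $n^{1/3}$. Since $4\alpha<\frac12$, induction on~\eqref{eq:local} then gives $|u_t|\le2n^{-1/3}$ on every trajectory. Each derivative above is then $1-O(n^{-1/3})$, and $\partial\chi_h/\partial q_{h-1}=b/2+o(1)$. So $\partial\chi_h/\partial q_1=\Omega(1)$ on this event, which proves~\eqref{eq:slope}.

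Now view $q_1$ as a function of $Z=Z_0$. The reflection $Z^*=Z-2\bar Z\one/\sqrt n$ has the same law as $Z$, so
\begin{equation}\label{eq:reflect}
2E[\bar Z\chi_h]=E\big[\bar Z\,\big(\Lambda(q_1(Z))-\Lambda(q_1(Z^*))\big)\big].
\end{equation}
For $|\lambda|\le0.1$, the derivative of $q_1(Z+\lambda\one)$ in $\lambda$ is at least $2/s^2$ times the average of
\[
\max(z-0.1,0)-m\,1[z>-0.1]
\]
over the coordinates $z$ of $Z$. This expression has mean at least $m-0.1-0.55m>0$. Hence, except with probability $O(1/H)$, both values of $q_1$ lie within $\delta$ of $1$, and
\[
\bar Z\,(q_1(Z)-q_1(Z^*))=\Omega(\bar Z^2/\sqrt n).
\]
Substituting this and~\eqref{eq:slope} into~\eqref{eq:reflect} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $2\le h\le n^{1/3}$.
\begin{enumerate}
\item[(i)] The linear function $\ell(x)=\frac1n(w\cdot\one)(\one\cdot W^{(0)}x)$ has $E[\ell(x)^2]=1$ and $E[f(x)\ell(x)]=\Omega(n^{-1/2})$.
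\item[(ii)] If two pairs of inputs have cosines $\rho>\rho'\ge0$, then their values of $E[c_h]$ differ by $\Omega((\rho-\rho')/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Averaging over $w$ gives $E[f(x)\ell(x)]=\sqrt{2/\pi}\,E[\bar Z\chi_h]$, which proves (i). For (ii), fix the layers above the first, and expand the unit vector $x^{(h)}/\|x^{(h)}\|$ in Hermite polynomials of $Z_0$. As in~\eqref{eq:K}, $E[c_h]$ is a power series in $\rho$ with nonnegative coefficients. By the inequalities of Bessel and Jensen, its linear coefficient is at least $E[\bar Z\chi_h]^2$.
\end{proof}

For $\sgn$ networks, the advantage of a polynomial SQ learner is superpolynomially small when $\log n\ll h\ll\sqrt n$~\cite{DGKP}. No such statement holds for the normalized $\relu$.

\begin{corollary}
At every depth $2\le h\le H$, a learner making $n+1$ queries of tolerance $n^{-3}$ achieves expected accuracy $\frac12+\Omega(n^{-2})$.
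\end{corollary}
\begin{proof}
The squares of the Fourier coefficients of $f$ of degree at most one have expected sum $\Omega(1/n)$. For $h\le n^{1/3}$ this follows from Theorem~\ref{thm:linear}(i) and the Cauchy--Schwarz inequality. For larger $h$ it follows from Theorem~\ref{thm:collapse}(iii), since $F(1)>0$. So the largest of these coefficients has expected magnitude $\Omega(n^{-2})$. Estimate all of them, and output the best signed constant or coordinate.
\end{proof}

\section{On other normalizations}\label{sec:other}

The constants $m$ and $s$ are meant in~\cite{DGKP} to model batch normalization. One could instead standardize each $\relu$ by its actual mean and standard deviation over all inputs in $\{\pm1\}^n$. The conjecture fails under this reading too.

\begin{theorem}\label{thm:batch}
With exact batch statistics, for $1\le h\le n^{1/100}$, some non-collinear pair in $\{\pm1\}^n$ has $E[c_h]=\Omega(h^2/n^2)$.
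\end{theorem}

The proof is in the Appendix. Batch statistics fix the average squared length, but the length of each individual input still performs a random walk.

Suppose instead that every hidden vector is rescaled to length $\sqrt n$ after applying $\sigma$, as in~\cite{AAK}. This removes the random walk, and exponential decay returns once the constant term is discounted.

\begin{theorem}
With rescaling, $\Delta_h\le0.9^h+e^{-\Omega(n)}$. Hence there is $\gamma=e^{-\Omega(\min(h,n))}$ such that a learner making $e^{\epsilon_0n}$ queries of tolerance $\gamma$ has accuracy at most $(1+|\bar f|)/2+\gamma$, except with probability $\gamma+e^{-\Omega(n)}$.
\end{theorem}
\begin{proof}
The cosine alone is now a Markov chain. Let $\tilde K=K_{h-1}-K_{h-1}(0)$, a power series with nonnegative coefficients and no constant term. Then
\[
\Delta_h=E[\tilde K(c_1)\mid c_0=\tfrac12]-E[\tilde K(c_1)\mid c_0=0].
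\]
When $c_0=0$, the cosine $c_1$ is the dot product of two independent copies of a random unit vector $Y$. Thus $E[c_1^j]=\|E\,Y^{\otimes j}\|^2\ge0$ for every $j$, and the second expectation is nonnegative.

When $c_0=\frac12$, Bernstein's inequality and $\kappa(\frac12)<\frac7{16}$ give $|c_1|\le0.45$ except with probability $e^{-\Omega(n)}$. In that case $\tilde K(c_1)\le0.9\,\tilde K(\frac12)$. So $\Delta_h\le0.9\,\Delta_{h-1}+e^{-\Omega(n)}$. Finally, apply Lemma~\ref{lem:sq} with $\gamma=\max(\Delta_h^{1/5},e^{-\epsilon_0n})$; the conclusion is trivial if $\gamma>\frac12$.
\end{proof}

\section{Conclusions}

The repulsion property of random $\sgn$ networks extends to the normalized $\relu$ only up to depth $o(n^{1/3})$, and only with an inverse polynomial error. Deeper networks collapse to a nearly constant function, along an explicit curve. The experiments in~\cite{DGKP} report AUC, which gives a constant predictor no credit, so they do not conflict with this.

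Two questions remain. Theorem~\ref{thm:sq} does not cover learners with a much smaller inverse polynomial tolerance, and we do not determine whether they can turn the signal of Theorem~\ref{thm:linear} into high accuracy. We also do not describe networks with exact batch statistics beyond depth $n^{1/100}$.

\section*{Appendix}
\appendix
\section{Proof of Theorem~\ref{thm:batch}}

Write $z(x)=W^{(t)}x^{(t)}$. The layer computes $x^{(t+1)}_j=(\sigma(z_j(x))-M_j)/D_j$, where $M_j$ and $D_j$ are the mean and standard deviation of $\sigma(z_j(\cdot))$ over the cube. Thus, at every layer,
\begin{equation}\label{eq:center}
E_x\,x^{(t)}=0,\qquad E_x\,u_t(x)=0.
\end{equation}
We keep the notation of Section~\ref{sec:collapse}, and put $p_t(x,y)=\ip{x^{(t)}}{y^{(t)}}$. If a hidden vector vanishes, we set its cosines to $0$ and let $Z_t$ be a fresh Gaussian. For each input, the $Z_t$ are still independent standard Gaussian vectors.

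Let $L=n^{1/100}$, $\epsilon=n^{-0.43}$, and $\zeta=n^{-2}10^{-4L}$. Call a pair $(x,y)$ \emph{$t$-tame} if
\[
\max_{x'}r_t(x')\le10^t\qquad\text{and}\qquad |u_t(x)|,\ |u_t(y)|,\ |p_t(x,y)|\le2(t+1)\delta.
\]
For $t\le L$, the last bound is at most $\epsilon$.

\begin{lemma}\label{lem:tame}
Fix the first $t<L$ layers and a $t$-tame pair $(x,y)$. Suppose that all but a $\zeta$ fraction of the pairs in each of the families $\{(x,x')\}$, $\{(y,x')\}$, and $\{(x',x'')\}$ are $t$-tame. Then, except with probability $1/H$, the pair $(x,y)$ is $(t+1)$-tame, and the input $x$ satisfies $|A_t|,|S_t|\le\delta$ and
\begin{equation}\label{eq:bn}
u_{t+1}=u_t+A_t+O(n^{-0.63}),\qquad \ip{x^{(t+1)}}{\one}=S_t+\tfrac b2u_t+O(n^{-0.63}).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The batch statistics.} Consider one neuron, with weights $\xi/\sqrt n$ for a standard Gaussian vector $\xi$. For $\phi\in\{\sigma,\sigma^2-1\}$, let $J_\phi(\xi)=E_{x'}\phi(z(x'))$. Then $M=J_\sigma$ and $D^2=1+V-M^2$, where $V=J_{\sigma^2-1}$.

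Let $k_\phi(q',q'',p)=E[\phi(z')\phi(z'')]$ for centered Gaussians with variances $q',q''$ and covariance $p$. This function is smooth near $(1,1,0)$, and $\phi$ has mean zero at variance $1$. So there are constants $\lambda_\phi,\lambda'_\phi$ such that, within $O(\epsilon)$ of that point,
\[
E\phi(z')=\lambda'_\phi(q'-1)+O(\epsilon^2),\qquad
k_\phi=\lambda_\phi p+O(\epsilon^2),\qquad
\partial_pk_\phi=\lambda_\phi+O(\epsilon).
\]
In all the averages below, the pairs that are not tame contribute $O(\zeta10^{4t})=O(n^{-2})$. The linear terms average to zero by~\eqref{eq:center}. Hence
\begin{equation}\label{eq:J}
E[J_\phi]=O(\epsilon^2),\qquad E[J_\phi^2]=O(\epsilon^2).
\end{equation}

Let $P$ project onto the span of $x^{(t)}$ and $y^{(t)}$, and obtain $\tilde\xi$ from $\xi$ by resampling $P\xi$. Then $\tilde\xi$ is independent of $(z(x),z(y))$. Put $\tilde p=\ip{Px'^{(t)}}{Px''^{(t)}}$. This has average zero by~\eqref{eq:center}, and it is $O(\epsilon^2)$ when $x'$ and $x''$ form tame pairs with both $x$ and $y$. Therefore
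\begin{equation}\label{eq:resample}
E\big[(J_\phi(\xi)-J_\phi(\tilde\xi))^2\big]
=2E_{x',x''}\big[k_\phi(q',q'',p)-k_\phi(q',q'',p-\tilde p)\big]=O(\epsilon^3).
\end{equation}

Let $\Sigma=E_{x'}\,x'^{(t)}(x'^{(t)})^\top/n$. Then $\|\Sigma\|^2\le E_{x',x''}\,p_t(x',x'')^2=O(\epsilon^2)$. Both $M$ and $D$ are Lipschitz functions of $\xi$ with constant $\|\Sigma\|^{1/2}/s=O(\epsilon^{1/2})$. By~\eqref{eq:J} and Gaussian concentration, the event $\mathcal E=\{|M|,|D-1|\le n^{-0.18}\}$ fails with probability $e^{-\Omega(n^{0.07})}$.

\emph{Comparison with fixed constants.} Let $R$ be one of the monomials of degree one or two in this neuron's outputs on $x$ and $y$. Let $R^0$ be its value when $M=0$ and $D=1$. On $\mathcal E$, Taylor expansion gives
\[
R-R^0=MP_1+VP_2+O\big((M^2+V^2)Q\big),\qquad Q=1+z(x)^2+z(y)^2,
\]
where $P_1,P_2=O(Q)$ depend only on $(z(x),z(y))$.

Replace $\xi$ by $\tilde\xi$ in $M$ and $V$. By~\eqref{eq:J} and~\eqref{eq:resample}, the first two terms have mean $O(\epsilon^{3/2})$, and restricting them to $\mathcal E$ changes this negligibly. Splitting at $Q=n^{0.1}$ shows that the last term contributes $O(n^{0.1}\epsilon^2)$. So $(R-R^0)1_{\mathcal E}$ has mean $O(n^{-0.645})$. Its subexponential norm is $O(n^{-0.18})$.

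The neurons are independent. Except with probability $e^{-\Omega(n^{0.07})}$, the event $\mathcal E$ holds for all of them, and by Bernstein's inequality the average of $R-R^0$ is $O(n^{-0.645}+n^{-0.18}\delta)=O(n^{-0.63})$.

\emph{Conclusion.} We may also assume that the noise variables of both inputs are at most $\delta$, and that $\|W^{(t)}\|\le3$. With fixed constants, \eqref{eq:hom} would give both formulas in~\eqref{eq:bn} with error $O(\epsilon^2)$, and $|p_{t+1}|\le|p_t|+\delta+O(\epsilon^2)$. The comparison above therefore proves~\eqref{eq:bn}. It also shows that $|u(x)|$, $|u(y)|$, and $|p|$ each grow by at most $2\delta$. Finally, every input has $r_{t+1}\le(1+o(1))(3r_t/s+1)\le10^{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Let $x$ and $y$ be independent and uniform. Let $\pi_t$ be the probability that $(x,y)$ is not $0$-tame, or that the conclusion of Lemma~\ref{lem:tame} fails for it in one of the first $t$ layers. Hoeffding's inequality gives $\pi_0\le1/H$. Markov's inequality, applied to the three families, gives
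\[
\pi_{t+1}\le\pi_t+3\pi_t/\zeta+1/H.
\]
Hence $\pi_h\le e^{O(L^2)}/H\le H^{-1/2}$.

By~\eqref{eq:center}, $E[\chi_h]=E[Y]$, where $Y=\chi_h-\ip{x^{(h)}}\one$. Put $U=\sum_{t<h-1}A_t$. Outside the event of probability $\pi_h$, formulas~\eqref{eq:bn} give
\[
Y=\ip{x^{(h)}}{\one}\Big(\frac1{r_h}-1\Big)
=-\frac12\Big(S_{h-1}+\frac b2U\Big)(U+A_{h-1})+O(\epsilon Ln^{-0.63}).
\]
The error is $O(n^{-1.05})$. The product on the right has a bounded second moment, and so does $Y$, because $|Y|\le1+r_h$ and $E[r_h^2]=1$. The exceptional event is thus negligible, and
\[
E[\chi_h]=-\frac1{2n}\Big(E[\sigma(Z)^3]+\frac{bv}2(h-1)\Big)+o(1/n)=-\Omega(h/n).
\]
For fixed weights, $E_{x,y}\,c_h$ is the squared length of the average of the unit vectors $x^{(h)}/\|x^{(h)}\|$. This is at least $(E_x\chi_h)^2$. So $E[c_h]\ge E[\chi_h]^2=\Omega(h^2/n^2)$ for a random pair. Collinear pairs have probability $2^{1-n}$, so some non-collinear pair satisfies the same bound.
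\end{proof}

\end{document}
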